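\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\dfn}{\stackrel{\Delta}{=}}
\newcommand{\calA}{{\cal A}}
\newcommand{\calD}{{\cal D}}
\newcommand{\calK}{{\cal K}}
\newcommand{\calN}{{\cal N}}
\newcommand{\calS}{{\cal S}}
\newcommand{\calV}{{\cal V}}
\newcommand{\calW}{{\cal W}}
\newcommand{\calX}{{\cal X}}
\newcommand{\calY}{{\cal Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\LZ}{\mathrm{LZ}}
\newcommand{\KC}{\mathrm{K}}
\newcommand{\eps}{\epsilon}

\allowdisplaybreaks

\begin{document}

\title{Channel Capacity Under Compressible Individual Noise:\\
Single-Letter for Kolmogorov Complexity,\\
Uncomputable for Lempel--Ziv Complexity}
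\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a finite-alphabet channel $y_t=f(x_t,v_t)$ whose noise is an individual sequence, known only to be compressible to $\rho>0$ bits per symbol. We ask whether the capacity depends on the compressor. Codes use shared randomness and no feedback, and the noise does not depend on that randomness. When compressibility is measured by Kolmogorov complexity, we prove a single-letter capacity formula for every $f$. When it is measured by Lempel--Ziv (LZ78) complexity, we prove that no algorithm, given $f$ and $\rho$, approximates the capacity to within any fixed number of bits. In particular, the LZ capacity can exceed the Kolmogorov capacity by an arbitrary amount, although the two agree for modulo-additive channels. The uncomputability proof builds a channel on which noise reaches a prescribed level of harm only by repeating itself along permutations that nearly pass a given subgroup test. It then applies the undecidability theorem of Bowen, Chapman, Lubotzky and Vidick. The alphabets of this channel grow with the test, and the channel is not symbol-wise invertible.
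\end{abstract}

\section{Introduction}
\label{sec:intro}

\subsection{Background and Motivation}

Merhav~\cite{Merhav26} recently studied deterministic channels driven by an individual noise sequence $v^n$, of which the terminals know only that it belongs to a given set. His main examples of such sets are complexity balls: the Lempel--Ziv (LZ) complexity of $v^n$, or its empirical entropy, is at most $\rho$.

For the modulo-additive channel with alphabet size $\alpha$, the particular measure of complexity plays little role. The rate $\log\alpha-\rho$ appears for LZ complexity~\cite{LF}, for finite-state compressibility~\cite{MW}, and for an arbitrary set of $2^{n\rho}$ noise sequences~\cite{BZ}. One might therefore regard the LZ ball as a convenient, computable substitute for the ball of Kolmogorov complexity, which has the same exponential size.

This paper asks whether the substitution is still valid once the channel is an arbitrary function $y_t=f(x_t,v_t)$. It is not. The ball defined by the uncomputable complexity has a single-letter capacity, and the ball defined by the practical compressor has an uncomputable one.

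\subsection{Main Contributions}

Let $C_\KC(f,\rho)$ and $C_\LZ(f,\rho)$ denote the capacities for the two balls. Throughout, the alphabets are finite, $\rho>0$, codes are randomized, and there is no feedback.

\medskip\noindent
\textbf{1. A single-letter formula for the Kolmogorov ball (Theorem~\ref{thm:K}).}
For every $f$,
\begin{equation}
\label{eq:preview}
C_\KC(f,\rho)=\max_{P_X}\ \min_{P_{UV}:\ H(Y|X,U)\le\rho} I(X;Y|U),
\end{equation}
where $X$ is independent of $(U,V)$, $Y=f(X,V)$, and $U$ is binary. This rate is achievable for every noise set of size $2^{n\rho+o(n)}$. Thus \eqref{eq:preview} is exactly what the size of a noise set guarantees.

\medskip\noindent
\textbf{2. Uncomputability for the LZ ball (Theorem~\ref{thm:LZ}).}
From a Turing machine and a positive integer $g$, we compute a channel $f$ and integers $\rho,R_1$ such that
\[
C_\LZ(f,\rho)\le R_1\ \text{ if the machine halts},\qquad
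C_\LZ(f,\rho)\ge R_1+g\ \text{ otherwise}.
\]
Hence no formula that can be evaluated numerically gives $C_\LZ$ for all channels, even approximately, and $C_\LZ-C_\KC$ is unbounded (Corollary~\ref{cor:gap}). The alphabets depend on the machine and on $g$, and the channels are not symbol-wise invertible in the sense of~\cite{Merhav26}.

\medskip\noindent
\textbf{Time scales.}
The two balls differ in how far their structure can reach. A sequence of small Kolmogorov complexity can be a codeword of a single code of length $n$. A sequence of small LZ complexity remains equally compressible, on average, after it is cut into any fixed number of pieces. Against the LZ ball, the encoder can therefore choose an input distribution at random for each piece, and the noise must cope with all of these distributions at once. In our construction, each input distribution tests one property of the noise.

\subsection{Related Work}

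\noindent
\emph{(i) Individual noise sequences.}
The closest work is~\cite{Merhav26}, from which we take the model and the noise sets. Its direct theorems use randomized codes, while its converse concerns deterministic codes with finite-state decoders. Both are stated through a maximin expression in which the minimizing noise may depend on the input. We study the operational capacity of randomized codes with unrestricted decoders, and make no claim about that expression. The results of Lomnitz and Feder~\cite{LF} and Misra and Weissman~\cite{MW} quoted above are for additive channels with feedback. Bauwens and Zimand~\cite{BZ} treat arbitrary sets of additive noise, and also input-aware channels described by a bound on their ambiguity. They obtain rates of the form $\log\alpha-\rho$.

\medskip\noindent
\emph{(ii) Arbitrarily varying channels.}
The randomized-code capacity has a single-letter form when the noise is unconstrained~\cite{BBT} or obeys a per-letter cost constraint~\cite{CN}. Theorem~\ref{thm:K} adds a constraint on description length to this list, and Theorem~\ref{thm:LZ} shows that the LZ constraint cannot be added. Our proof of Theorem~\ref{thm:K} borrows the entropy accounting of repeated games with bounded entropy~\cite{NO}, the soft-covering estimate~\cite{HV}, and Ahlswede's sampling argument~\cite{Ahlswede}. Expressions like \eqref{eq:cell} below are familiar from interference by a random codebook~\cite{BEK}.

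\medskip\noindent
\emph{(iii) Uncomputable capacities.}
Capacity is known to be uncomputable for finite-state channels~\cite{EP,BSP}, where the difficulty lies in the state evolution. Here the channel has no state, and the noise set is specified by an alphabet and one number. Recent preprints prove uncomputability of quantum capacity~\cite{Qcap} and of Gaussian network capacity~\cite{Gauss}, and undecidability of linear information inequalities~\cite{Bag}. Like~\cite{Qcap}, we start from the undecidability of subgroup tests~\cite{BCLV,BCV}. Our task is to make a single entropy constraint on the noise of a classical point-to-point channel enforce such a test.

\subsection{Paper Organization}

Section~\ref{sec:model} gives the definitions and the results that we quote. Section~\ref{sec:K} proves \eqref{eq:preview}. Section~\ref{sec:perm} translates subgroup tests into an entropy minimization, and Section~\ref{sec:LZ} translates that minimization into an LZ capacity. Section~\ref{sec:disc} treats the finite-order noise sets of~\cite{Merhav26} and lists open questions.

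\section{Model, Notation, and Background}
\label{sec:model}

\subsection{Channel Model and Problem Formulation}

\noindent\textbf{Notation.}
The alphabets $\calX,\calY,\calV$ have sizes $\alpha,\beta,\nu$, and logarithms are binary. We write $[m]=\{1,\ldots,m\}$, and $X_G=(X_i)_{i\in G}$ for $G\subseteq[m]$. The letters $S$ and $T$ denote subsets of $[m]$. Under an expectation, they are independent and uniformly distributed.

\medskip\noindent\textbf{Channel and codes.}
A channel is a function $f:\calX\times\calV\to\calY$, applied to each symbol. A randomized code of rate $R$ is an encoder--decoder pair for $\lceil2^{nR}\rceil$ messages, selected by a shared random key. Given noise sets $\calN_n\subseteq\calV^n$, the rate $R$ is \emph{achievable} if there are such codes whose message error probability, averaged over the key, tends to zero uniformly over messages and over $v^n\in\calN_n$. The \emph{capacity} is the supremum of the achievable rates.

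\medskip\noindent\textbf{Noise sets.}
Let $K(v^n)$ be the Kolmogorov complexity of $v^n$. Let $c(v^n)$ be the number of phrases in its LZ78 parsing, and let $\rho_\LZ(v^n)\dfn c(v^n)\log c(v^n)/n$. Then $C_\KC(f,\rho)$ and $C_\LZ(f,\rho)$ are the capacities for
\[
\{v^n:K(v^n)\le n\rho\}\qquad\text{and}\qquad\{v^n:\rho_\LZ(v^n)\le\rho\},
\]
respectively. We use two facts from~\cite{ZL78}. Uniformly in $v^n$, and for fixed $j$,
\begin{equation}
\label{eq:ZL}
c(v^n)=O(n/\log n),\qquad \rho_\LZ(v^n)\le\hat H_j(v^n)+1/j+o(1),
\end{equation}
where $\hat H_j$ is the normalized empirical entropy of non-overlapping $j$-blocks. Both balls have at most $2^{n\rho+o(n)}$ members.

\medskip\noindent\textbf{Threshold decoding.}
Given an input law $P$, call $h\ge0$ a \emph{metric} if $\sum_xP(x)h(x,y)\le1$ for every $y$. Draw the codewords independently from $P$, and decode to the unique codeword with $\log h\ge n(R+\eps)$. By Markov's inequality and the union bound, the error probability is at most
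\begin{equation}
\label{eq:threshold}
\Pr\{\log h(X^n,Y^n)<n(R+\eps)\}+2^{-n\eps}.
\end{equation}

\subsection{Subgroup Tests}

Let $\calK$ be a finite subset of a finitely generated free group, and let $\calA$ be a family of subsets of $\calK$. In an action of the group on $[m]$, call a point \emph{good} if the set of elements of $\calK$ that fix it belongs to $\calA$.

\begin{theorem}[{\cite[Theorems 7.3--7.4]{BCLV}, \cite[Theorem 2.31]{BCV}}]
\label{thm:BCLV}
From a Turing machine one can compute a finite set of generators, a pair $(\calK,\calA)$, and a rational $\gamma>0$ with the following properties. If the machine halts, then some finite action has only good points. Otherwise, in every action on every $[m]$, at least $\gamma m$ points are not good.
\end{theorem}

In the language of~\cite{BCLV}, a good point is one whose stabilizer passes all challenges of positive probability. The same computable gap is recorded in~\cite[Proposition~2]{Qcap}.

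\section{Capacity Under a Kolmogorov Complexity Constraint}
\label{sec:K}

For $X\sim P$ independent of $(U,V)$ and $Y=f(X,V)$, define
\[
F(P,\rho)\dfn\min\{I(X;Y|U):\ H(Y|X,U)\le\rho\},\qquad F(\rho)\dfn\sup_PF(P,\rho).
\]
The pairs $(I(X;Y|U),H(Y|X,U))$ form the convex hull of a compact connected planar set, so a binary $U$ suffices. The functions $F(P,\cdot)$ and $F$ are convex and non-increasing on $[0,\infty)$, with values in $[0,\log\alpha]$. For $\rho>0$ they are therefore continuous, and
\[
F(\rho)=\max_P\ \max_{0\le\lambda\le(\log\alpha)/\rho}\ \min_{P_V}\
\bigl[I(X;Y)+\lambda(H(Y|X)-\rho)\bigr].
\]
For rational $\rho$, a grid search evaluates this expression to any accuracy.

\begin{theorem}[Capacity for the Kolmogorov ball]
\label{thm:K}
Let $f$ be any channel and let $\rho>0$. Every sequence of noise sets with $|\calN_n|\le2^{n\rho+o(n)}$ has capacity at least $F(\rho)$. Moreover, $C_\KC(f,\rho)=F(\rho)$.
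\end{theorem}

\begin{proof}
\textbf{Step 1: Achievability.}
By the minimax theorem, it suffices to find for each law $\pi$ on $\calN_n$ a code with small average error, uniformly in $\pi$. A random relabeling of the messages then gives the same error for every message.

Let $V^n\sim\pi$ and let $X^n$ be i.i.d.\ according to $P$. Let $Q_t$ be the conditional law of $V_t$ given $(X^{t-1},Y^{t-1})$, chosen arbitrarily on impossible histories. Put $W_t(y|x)=Q_t\{v:f(x,v)=y\}$ and $\bar W_t(y)=\sum_xP(x)W_t(y|x)$, and define
\[
h(x^n,y^n)=\prod_{t=1}^n\frac{W_t(y_t|x_t)}{\bar W_t(y_t)},
\]
where a factor with zero denominator is read as $0$. Summing over $x_n,\ldots,x_1$, in this order, shows that $h$ is a metric.

Given the past, $-\log W_t(Y_t|X_t)$ and $-\log\bar W_t(Y_t)$ have means $H(Y|X)$ and $H(Y)$, evaluated for $V\sim Q_t$. Their second moments are bounded in terms of $\beta$ alone. By Chebyshev's inequality for martingales, each of the two sums over $t$ is within $n^{2/3}$ of the sum of these means, with probability tending to one. Also, with probability at least $1-1/n$,
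\[
\prod_tW_t(Y_t|X_t)=\Pr(Y^n|X^n)\ge\pi(V^n)\ge\frac1{n|\calN_n|}.
\]
On these events, let $U$ be uniform on $[n]$ and let $V\sim Q_U$. This pair has $H(Y|X,U)\le\rho+o(1)$, and so
\[
\tfrac1n\log h(X^n,Y^n)\ge I(X;Y|U)-o(1)\ge F(P,\rho)-o(1).
\]
All estimates are uniform in $\pi$, and \eqref{eq:threshold} proves the first assertion.

\medskip\noindent
\textbf{Step 2: A random list of noise sequences.}
Fix rationals $r\in(0,\rho)$ and $\theta>F(r)$. By continuity and compactness, there are $\eps>0$ and finitely many rational polytopes, say $J$, that cover the input simplex and have the following property. For each polytope, a single $P_{UV}$ satisfies
\begin{equation}
\label{eq:cell}
H(Y|U)-\min\{r,H(Y|X,U)\}\le\theta-2\eps
\end{equation}
for all input laws in it. Fix a polytope. Draw $U^n$ i.i.d., and then draw $\lceil2^{nr}\rceil$ sequences independently from $\prod_tP_{V|U}(\cdot|U_t)$. Let $W(\cdot|x^n)$ be the output law when the noise is uniform on this list. For $x^n$ of type $P$ in the polytope, let
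\[
\Omega_P(y^n)=\prod_t\Bigl[\bigl(1-\tfrac1n\bigr)P_{Y|U}(y_t|U_t)+\tfrac1{n\beta}\Bigr].
\]
Let $Y^n$ be the output produced by the first sequence of the list. Averaging over the other sequences by Jensen's inequality gives
\begin{align*}
\E\log W(Y^n|x^n)&\le\E\log\Bigl[2^{-nr}+\prod_tP_{Y|XU}(Y_t|x_t,U_t)\Bigr]\\
&\le-n\min\{r,H(Y|X,U)\}+O(\sqrt n),
\end{align*}
since the logarithm of the product has variance $O(n)$. Also, $-\E\log\Omega_P(Y^n)\le nH(Y|U)+O(1)$. Hence the random divergence $D(W(\cdot|x^n)\|\Omega_P)$ has mean at most $n(\theta-2\eps)+O(\sqrt n)$. It always lies in $[0,n\log(n\beta)]$.

\medskip\noindent
\textbf{Step 3: A list with a short description.}
Repeat the drawing $n^2$ times. By Hoeffding's inequality and a union bound over $x^n$, for large $n$ there is an outcome in which every average divergence exceeds its mean by at most $n\eps$. Merge the $n^2$ lists, and let $W$ now refer to the merged list. Let $\Omega$ be the average of $\Omega_P$ over the drawings and the types. By convexity, for large $n$,
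\begin{equation}
\label{eq:div}
D(W(\cdot|x^n)\|\Omega)<n\theta\quad\text{whenever the type of $x^n$ is in the polytope.}
\end{equation}
The inequality is strict, so $\Omega$ may be taken rational. A program that is given $n$ can then search for a list of length $n^2\lceil2^{nr}\rceil$ and a rational $\Omega$ satisfying \eqref{eq:div}. Each member of the first list found has complexity at most $nr+O(\log n)\le n\rho$.

\medskip\noindent
\textbf{Step 4: Converse.}
Take reliable codes of rate $R$ and a uniform message. For some polytope, the type of the codeword belongs to it with probability at least $1/J$. Condition on this event, and draw the noise independently from the list of that polytope. The error probability still tends to zero. Given the key, the message has entropy at least $nR-\log J$, and by \eqref{eq:div} its mutual information with $Y^n$ is at most $n\theta$. Fano's inequality gives $R\le\theta$. Finally, let $\theta\downarrow F(r)$ and $r\uparrow\rho$.
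\end{proof}

\section{Permutations Forced by Entropies}
\label{sec:perm}

\subsection{Rule Systems}

We first put Theorem~\ref{thm:BCLV} into a form with only two kinds of constraints.

\begin{definition}[Rule system]
A \emph{rule system} consists of a finite set $\calW$ of labels, a finite set of colors, and finitely many rules. An \emph{assignment} of size $m$ consists of colors $c_1,\ldots,c_m$ and permutations $\sigma_w$ of $[m]$, $w\in\calW$. There are two kinds of rules.
\begin{itemize}
\item A \emph{loop rule} $(c;w_1,\ldots,w_r)$, with distinct labels, is violated at $i$ if $c_i=c$ and $\sigma_{w_r}\cdots\sigma_{w_1}(i)\ne i$.
\item An \emph{exit rule} $(c;w)$ is violated at $i$ if $c_i=c_{\sigma_w(i)}=c$.
\end{itemize}
\end{definition}

\begin{lemma}
\label{lem:rules}
From a Turing machine one can compute a rule system and a rational $\delta>0$ with the following properties. If the machine halts, some assignment has no violations. Otherwise, every assignment of size $m$ has at least $\delta m$ violations.
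\end{lemma}

\begin{proof}
Take $(\calK,\calA,\gamma)$ from Theorem~\ref{thm:BCLV}. If $\calA$ is empty, the machine does not halt, and one color with one exit rule will do. Otherwise, let the colors be the pairs $(E,\chi)\in\calA\times\{1,2,3\}^{\calK}$. The labels are the generators, their inverses, and new labels $u_1,\ldots,u_r,\bar u$ for each $u=a_r\cdots a_1\in\calK$. For every color $c$, impose the loop rules
\[
(c;a,a^{-1}),\qquad(c;u_p,a_p^{-1}),\qquad(c;u_1,\ldots,u_r,\bar u),
\]
for all generators $a$ and all $u$ and $p$. For $c=(E,\chi)$, also impose $(c;\bar u)$ as a loop rule if $u\in E$, and as an exit rule if $u\notin E$.

An action with only good points gives an assignment without violations. At each point, let $E$ be the set of elements of $\calK$ that fix it, and let $\chi(u)$ come from a proper 3-coloring of the non-trivial cycles of $u$.

Conversely, take an assignment with $\eta m$ violations, and consider the action defined by its generators. By the displayed rules, $\sigma_{\bar u}$ agrees with the action of $u^{-1}$ outside $O(\eta m)$ points. By the other rules, outside $O(\eta m)$ points the set $E$ consists of exactly those elements of $\calK$ that fix the point. Such points are good. If the machine does not halt, then $\gamma=O(\eta)$, with a computable constant.
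\end{proof}

\subsection{A Matching Lemma}

The next lemma recognizes, from entropies alone, that one sequence is nearly a rearrangement of another. It uses an inequality of Feige, Mirrokni and Vondr\'ak~\cite{FMV}: a non-negative submodular function $\Phi$ on the subsets of $[m]$ satisfies
\begin{equation}
\label{eq:FMV}
\max_G\Phi(G)\le4\,\E\Phi(T).
\end{equation}
Indeed, $\Phi(G)\le\Phi(T\cup G)+\Phi(T^c\cup G)$ and $\Phi(T\cup G)\le\Phi(T)+\Phi(T\triangle G)$. Step~3 below is an elementary relative of the dictatorship theorem of~\cite{FKN}.

\begin{lemma}[Matching lemma]
\label{lem:match}
Let $\Sigma'=(\Sigma'_i)_{i\in[m]}$ and $\Sigma''=(\Sigma''_i)_{i\in[m]}$ be random vectors. Measure entropy in a unit in which each coordinate has entropy at most $1$, and put $g_i(S)=H(\Sigma''_i|\Sigma'_S,\Sigma''_{[i-1]})$. Suppose that each of the non-negative quantities
\begin{equation}
\label{eq:five}
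\begin{gathered}
m-H(\Sigma'),\qquad m-H(\Sigma''),\qquad H(\Sigma''|\Sigma'),\\
\E\, I(\Sigma''_T;\Sigma''_{T^c}|\Sigma'_S),\qquad\sum_i\E\, g_i(S)(1-g_i(S))
\end{gathered}
\end{equation}
is at most $e$. Then there is a permutation $\sigma$ such that
\begin{equation}
\label{eq:match}
H(\Sigma''_G,\Sigma'_{\sigma(G)})\le|G|+O(e)\qquad\text{for all }G\subseteq[m],
\end{equation}
with an absolute constant.
\end{lemma}

\begin{proof}
\textbf{Step 1: Additivity.}
For fixed $S$, the function
\[
\Psi_S(G)=H(\Sigma''_G|\Sigma'_S)-\sum_{i\in G}g_i(S)
\]
is submodular and non-negative. Its mean over $G=T$ is $\frac12\E_TI(\Sigma''_T;\Sigma''_{T^c}|\Sigma'_S)$. By \eqref{eq:FMV},
\begin{equation}
\label{eq:Psi}
\E\max_G\Psi_S(G)\le2e.
\end{equation}

\noindent\textbf{Step 2: Variances.}
For every $G$,
\[
H(\Sigma''_G|\Sigma'_S)+H(\Sigma''_G|\Sigma'_{S^c})\ge H(\Sigma''_G)-I(\Sigma'_S;\Sigma'_{S^c})\ge|G|-2e.
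\]
With \eqref{eq:Psi}, this gives $\sum_{i\in G}\E g_i\ge|G|/2-3e$. On the other hand, $\sum_i\E g_i=\E H(\Sigma''|\Sigma'_S)\le m/2+e$. Hence $\sum_i|\E g_i-\frac12|\le7e$, and
\[
\sum_i\mathrm{Var}\,g_i=\sum_i\Bigl[\tfrac14-(\E g_i-\tfrac12)^2-\E g_i(1-g_i)\Bigr]\ge\frac m4-O(e).
\]

\noindent\textbf{Step 3: The permutation.}
Let $\partial_jg_i=g_i(S\setminus\{j\})-g_i(S\cup\{j\})\in[0,1]$ and $a_{ij}=\E\,\partial_jg_i$. Since $\sum_i\partial_jg_i=I(\Sigma'';\Sigma'_j|\Sigma'_{S\setminus\{j\}})$, every column of $(a_{ij})$ has sum at most $1$. In the Fourier--Walsh expansion of $g_i$, the coefficients of degree one are $\pm a_{ij}/2$, and
\[
\sum_G|G|\,\hat g_i(G)^2=\tfrac14\sum_j\E(\partial_jg_i)^2\le\tfrac14\sum_ja_{ij}.
\]
Since $\mathrm{Var}\,g_i=\sum_{G\ne\emptyset}\hat g_i(G)^2$, it follows that
\[
8\,\mathrm{Var}\,g_i-\sum_ja_{ij}\le\sum_ja_{ij}^2\le4\,\mathrm{Var}\,g_i\le1.
\]
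Summing over $i$ gives $m-O(e)\le\sum a_{ij}^2\le\sum a_{ij}\le m$. Thus the entries not exceeding $3/4$ have total $O(e)$. Each row and each column contains at most one larger entry. Extend the positions of these entries to a permutation $\sigma$, so that $\sum_i(1-a_{i\sigma(i)})=O(e)$.

\medskip\noindent\textbf{Step 4: Arbitrary sets.}
We have $\E[g_i(S)\mid\sigma(i)\in S]\le1-a_{i\sigma(i)}$. Together with \eqref{eq:Psi}, this gives $\E H(\Sigma''_{\sigma^{-1}(S)}|\Sigma'_S)=O(e)$. The function $\Phi(G)=H(\Sigma''_G,\Sigma'_{\sigma(G)})-|G|+e$ is therefore non-negative and submodular, with mean $O(e)$. Now apply \eqref{eq:FMV} once more.
\end{proof}

\subsection{Arrays and Checks}
\label{sec:arrays}

Fix a rule system, and let $N_0$ be four plus the number of its rules. Let $1/\eps$, $b$ and $d$ be integers, with
\begin{equation}
\label{eq:params}
\eps\le\tfrac14,\qquad N\dfn\frac{N_0+1}\eps,\qquad k\dfn N|\calW|,\qquad b\ge\frac1\eps,\qquad\eps^2d\ge2kb.
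\end{equation}
We take $d$ to be a multiple of $2/\eps$, large enough that some $\calD\subseteq(\F_2^d)^3$ has the following two properties.
\begin{itemize}
\item[(D1)] If any two coordinates are fixed, at least $2^{d-b-1}$ values of the third give a point of $\calD$.
\item[(D2)] If $B_1\subseteq(\F_2^d)^2$ and $B_2\subseteq\F_2^d$ both have size $2^{\eps d}$, then $|\calD\cap(B_1\times B_2)|\le2^{1-b}|B_1||B_2|$.
\end{itemize}
Property (D2) is that of a two-source extractor~\cite{CG}. If each point is included independently with probability $2^{-b}$, then Chernoff's bound shows that the failure probability is at most
\[
3\cdot2^{2d}\exp(-2^{d-b}/8)+2^{3d2^{\eps d}}\exp(-2^{2\eps d-b}/3).
\]
This tends to zero as $d\to\infty$, so $d$ and $\calD$ can be found by exhaustive search.

\medskip\noindent\textbf{Arrays.}
An \emph{array} of size $m$ has two \emph{slots}, one primed and one double-primed, for each label $w$ and each position $i\in[m]$. A slot holds $N$ \emph{words} from $\F_2^d$. The first $N_0$ are \emph{replica} words, and their sum is denoted by $\Sigma$. The next is the \emph{witness} word $Z$. The remaining $(1-\eps)N$ are \emph{guard} words, and their sum is denoted by $\Gamma$. A slot is \emph{legal} if $(\Sigma,Z,\Gamma)\in\calD$.

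A \emph{component} consists of the $2m$ words with a given label and a given index in $[N]$. There are $k$ components, $A_1,\ldots,A_k$. A \emph{replica} consists of all components with a given index in $[N_0]$. The other components are called witnesses and guards.

The three kinds of words serve different purposes. The guards make it costly for $\Sigma$ or $Z$ to be unpredictable. The replicas allow several different checks to constrain the same sum $\Sigma$. Conditioning on the witnesses will make each value of $\Sigma$ either almost known or almost uniform.

\medskip\noindent\textbf{Checks.}
Given a coloring $c_1,\ldots,c_m$ and sets $S,T$, the following checks declare some bits \emph{shown} and others \emph{asked}. Each check in (C1)--(C5) uses a replica of its own, whose words are written $a'_{w,i}$ and $a''_{w,i}$. Check (C3) also uses a second replica $\tilde a$.
\begin{itemize}
\item[(C1)] Ask all $a'_{w,i}$.
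\item[(C2)] Ask all $a''_{w,i}$.
\item[(C3)] For every $w$, show $a'_{w,i}$ if $i\in S$, and $\tilde a'_{w,i}$ if $i\notin S$. Show both $a''_{w,i}$ and $\tilde a''_{w,i}$ if $i\in T$, and ask $a''_{w,i}+\tilde a''_{w,i}$ if $i\notin T$.
\item[(C4)] For each exit rule $(c;w)$, ask $a'_{w,i}$ and $a''_{w,i}$ if $c_i=c$.
\item[(C5)] For each loop rule $(c;w_1,\ldots,w_r)$, ask $a'_{w_p,i}+a''_{w_{p+1},i}$ for all $i$ and all $p<r$. Also ask $a''_{w_1,i}$ if $i\in S$ and $c_i=c$, and ask $a'_{w_r,i}$ if $i\notin S$.
\item[(C6)] Ask all primed witness words, the first half of every primed guard word, and the second half of every double-primed guard word.
\end{itemize}
What is shown or asked at position $i$ depends only on the words at $i$, on $c_i$, and on whether $i$ belongs to $S$ and to $T$.

Given an assignment, join the double-primed slot $(w,i)$ to the primed slot $(w,\sigma_w(i))$ by an \emph{edge}. Under the \emph{ideal law}, the two slots of each edge have the same content. The contents of different edges are independent and uniform, without regard to legality.

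\begin{lemma}
\label{lem:ideal}
Suppose that the assignment has no violations. Then, under the ideal law and for every $S,T$, the asked bits are jointly uniform and independent of the shown bits.
\end{lemma}

\begin{proof}
Different checks use disjoint components. In (C1), (C2), (C4) and (C6), no bit of an edge is asked twice. In (C3), a sum is asked only on edges where exactly one of its two terms is shown. In (C5), the edges with labels $w_1,\ldots,w_r$ form $m$ edge-disjoint paths, each carrying $r$ independent words. The $r-1$ sums of consecutive words are asked. At most one end word is asked in addition, because a path that starts at a point of color $c$ ends at that same point. These expressions are linearly independent.
\end{proof}

For a fixed coloring and a random array, define
\begin{align*}
\Lambda&\dfn\E_{S,T}\bigl[\,\text{number of asked bits}-H(\text{asked bits}\mid\text{shown bits})\bigr],\\
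\Delta&\dfn H(A_1,\ldots,A_k)-\sum_{j=1}^kH(A_j|A_{-j}),
\end{align*}
where $A_{-j}$ denotes all components other than $A_j$. We call $\Lambda$ the \emph{deficiency} of the checks. Discarding asked or shown bits cannot increase it. The quantity $\Delta$ is Han's dual total correlation~\cite{Han}. For $\calS\subseteq[k]$, the chain rule gives $\Delta\ge H(A_\calS)-\sum_{j\in\calS}H(A_j|A_{-j})$, and therefore
\begin{equation}
\label{eq:dtc}
I(A_\calS;A_{\calS^c})\le\Delta,\qquad
\sum_{j\in\calS}I(A_j;A_{\calS^c}|A_{\calS\setminus\{j\}})\le\Delta.
\end{equation}

\begin{lemma}[Recovering an assignment]
\label{lem:sound}
Fix a coloring of $[m]$. Suppose that a random array with only legal slots satisfies
\[
\Delta+\Lambda\le(1+\eps)kbm.
\]
Then the coloring extends to an assignment with at most $\kappa\eps m$ violations. The constant $\kappa$ is computable from the rule system, and does not depend on $\eps$, $b$, $d$ or $m$.
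\end{lemma}

\begin{proof}
All implied constants depend only on the rule system, and can be read off from the estimates. By \eqref{eq:params}, $\Delta+\Lambda\le\eps^2dm$ and $\eps^2d\ge1$.

\medskip\noindent\textbf{Step 1: The cost of an unpredictable slot.}
Fix a label, and number its slots $t=1,\ldots,2m$ in any order. Write $p(\cdot|\cdot)$ for conditional probabilities evaluated at the realized values, and set
\[
\xi_t=\mathbf1\{p(\Sigma_t|\Sigma^{t-1})\le2^{-2\eps d}\},\qquad
\zeta_t=\mathbf1\{p(Z_t|Z^{t-1})\le2^{-2\eps d}\}.
\]
Let $\calS$ be the set of all guards, and let $j\in\calS$ have the chosen label. Put $U_t=(\Sigma_t,Z_t)$ and $C_t=(U^{t-1},A_{\calS\setminus\{j\}})$. By the chain rule,
\[
J_j\dfn I(A_j;A_{\calS^c}|A_{\calS\setminus\{j\}})\ge\sum_tI(\Gamma_t;U_t|C_t).
\]
Let $E_t$ be the event that both $p(U_t|C_t)$ and $p(\Gamma_t|C_t)$ are at most $2^{-\eps d}$. Given $C_t$, apply the inequality $D(P\|Q)\ge\E_P\log h-\log\E_Qh$. Here $P$ is the joint law of $(U_t,\Gamma_t)$, $Q$ is the product of its marginals, and $h=1+2^b\mathbf1_\calD\mathbf1_{E_t}$. Legality gives $\E_P\log h\ge b\,P(E_t)$. A sub-probability vector with entries at most $2^{-\eps d}$ is dominated by a mixture of uniform laws on sets of size $2^{\eps d}$, so (D2) gives $\E_Qh\le3$. Hence
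\begin{equation}
\label{eq:DV}
I(\Gamma_t;U_t|C_t)\ge b\Pr(E_t)-\log3.
\end{equation}

Suppose that $\max\{\xi_t,\zeta_t\}=1$ and $E_t$ fails. Let $B_t$ be the asked half of the word of guard $j$ in slot $t$. Then at least one of the likelihood ratios
\[
\frac{p(\Sigma_t|C_t)}{p(\Sigma_t|\Sigma^{t-1})},\qquad
\frac{p(Z_t|C_t)}{p(Z_t|Z^{t-1})},\qquad
\frac{p(B_t|C_t)}{2^{-d/2}}
\]
exceeds $2^{\eps d}$. By \eqref{eq:dtc} and (C6), their expected logarithms, summed over $t$, are at most $\Delta$, $\Delta$ and $\Delta+\Lambda$, respectively. The negative part of a log-likelihood ratio has mean less than $1$. By Markov's inequality, the probabilities of these exceptional events therefore sum to $O(\eps m)$. Since $b\ge1/\eps$, \eqref{eq:DV} yields
\begin{equation}
\label{eq:Jj}
\frac{J_j}b\ge\sum_t\E\max\{\xi_t,\zeta_t\}-O(\eps m).
\end{equation}

\noindent\textbf{Step 2: Only half of the slots are unpredictable.}
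If $\zeta_t=0$, then $Z_t$ belongs to a list of at most $2^{2\eps d}$ values determined by $Z^{t-1}$. Thus $H(Z_t|Z^{t-1})\le d(\E\zeta_t+3\eps)$, and (C6) gives $\sum_t\E\zeta_t\ge m-O(\eps m)$. By \eqref{eq:Jj}, every guard of every label has $J_j\ge(1-O(\eps))bm$.

There are $(1-\eps)k$ guards, divided equally among the labels, and $\sum_jJ_j\le(1+\eps)kbm$ by \eqref{eq:dtc}. Each label therefore has a guard with $J_j\le(1+O(\eps))bm$. So, for every label and every order of its slots,
\begin{equation}
\label{eq:half}
\sum_t\E\zeta_t\le m+O(\eps m),\qquad\sum_t\E(1-\zeta_t)\xi_t=O(\eps m).
\end{equation}

\noindent\textbf{Step 3: Conditioning on the witnesses.}
From now on, measure entropy in units of $d$ bits. Let $\bZ$ denote all the witnesses, and put $x_t(z)=H(\Sigma_t|\Sigma^{t-1},\bZ=z)\in[0,1]$. The list argument of Step~2 gives $x_t\le\E[\xi_t|\bZ]+3\eps$. Moreover, $\zeta_t$ is a function of $\bZ$, and $2x_t-x_t^2\le\zeta_t+2(1-\zeta_t)x_t$. By \eqref{eq:half},
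\begin{equation}
\label{eq:boolean}
H(\Sigma',\Sigma''|\bZ)+\sum_t\E\,x_t(1-x_t)=\sum_t\E(2x_t-x_t^2)\le m+O(\eps m),
\end{equation}
where $\Sigma'$ and $\Sigma''$ are the sums in the primed and double-primed slots of the label.

\medskip\noindent\textbf{Step 4: Transferring the checks to the sum.}
Let $a$ be a replica, let $a^c$ denote all other components, and let $\varphi,\psi$ be linear maps. Write $\Sigma$ for the sum of all replicas. Since $\Sigma-a$ and $\bZ$ are functions of $a^c$,
\begin{equation}
\label{eq:transfer}
H(\varphi\Sigma|\psi\Sigma,\bZ)\ge H(\varphi a|\psi a,a^c)\ge H(\varphi a|\psi a)-\Delta/d,
\end{equation}
by \eqref{eq:dtc}. Hence each check in (C1), (C2), (C4) and (C5), applied to $\Sigma$ and conditioned on $\bZ$, has deficiency $O(\eps m)$.

We now bound the five quantities in \eqref{eq:five}, for each label, on average over $\bZ$. The first two are $O(\eps m)$ by (C1) and (C2). Then \eqref{eq:boolean} shows that $H(\Sigma''|\Sigma',\bZ)$ and $\sum_t\E x_t(1-x_t)$ are $O(\eps m)$. This bounds the third quantity. Using the order $\Sigma'_S,\Sigma''_1,\ldots,\Sigma''_m,\Sigma'_{S^c}$ for each $S$, it also bounds the fifth.

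For the fourth quantity, the conditional entropy of the sums asked in (C3) for this label is at most
\[
H(a''_{T^c}|a'_S,a''_T)+H(\tilde a''_{T^c}|\tilde a'_{S^c},\tilde a''_T).
\]
Since $S^c$ has the same law as $S$, \eqref{eq:transfer} gives $2\,\E H(\Sigma''_{T^c}|\Sigma'_S,\Sigma''_T,\bZ)\ge m/2-O(\eps m)$. Also, $\E H(\Sigma''|\Sigma'_S,\bZ)\le m/2+H(\Sigma''|\Sigma',\bZ)$. Subtracting,
\[
\E I(\Sigma''_T;\Sigma''_{T^c}|\Sigma'_S,\bZ)
=\E H(\Sigma''|\Sigma'_S,\bZ)-2\,\E H(\Sigma''_{T^c}|\Sigma'_S,\Sigma''_T,\bZ)=O(\eps m).
\]

All these quantities, and the deficiencies of (C4) and (C5), are non-negative for each value of $\bZ$. Fix a value at which their total is $O(\eps m)$, and condition on it. Lemma~\ref{lem:match} then gives, for each label $w$, a permutation $\sigma_w$ that satisfies \eqref{eq:match} with $e=O(\eps m)$.

\medskip\noindent\textbf{Step 5: Counting violations.}
Let $G$ be the set of points that violate an exit rule $(c;w)$. Check (C4) asks the $2|G|$ words $\Sigma''_{w,G}$ and $\Sigma'_{w,\sigma_w(G)}$. By \eqref{eq:match}, their entropy is at most $|G|+O(\eps m)$. Hence $|G|=O(\eps m)$.

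For a loop rule, let $G$ be the set of $i\in S$ with $c_i=c$ and $\sigma_{w_r}\cdots\sigma_{w_1}(i)\notin S$. Then $\E|G|$ is one quarter of the number of violations. Along the paths that start in $G$, check (C5) asks $(r+1)|G|$ words. They are functions of $r$ collections of the form \eqref{eq:match}, one for each label, so their entropy is at most $r|G|+O(\eps m)$. Hence $\E|G|=O(\eps m)$.
\end{proof}

\section{Capacity Under an LZ Complexity Constraint}
\label{sec:LZ}

\subsection{Block Bounds}

One more preparatory step is needed, to pass from individual sequences to random blocks. Below, $X^m$ and $V^m$ are independent.

\begin{lemma}
\label{lem:block}
Let $\rho>0$.
\begin{itemize}
\item[(a)] If some $V^m$ has $H(V^m)<m\rho$, then $C_\LZ(f,\rho)\le\frac1m\max_{P_{X^m}}I(X^m;Y^m)$.
\item[(b)] Let $\rho'>\rho$. Suppose that for every $m$ there is an input law $P_m$, uniform on its support, such that $I(X^m;Y^m)\ge mR$ whenever $H(V^m)\le m\rho'$. Then $C_\LZ(f,\rho)\ge R$.
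\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Part (a).}
Concatenate independent copies of $V^m$. By \eqref{eq:ZL}, with $j$ a large multiple of $m$, the result lies in the LZ ball with probability tending to one. A reliable code is therefore reliable over the resulting memoryless channel on $m$-blocks, and the ordinary converse applies.

\medskip\noindent\textbf{Part (b), Step 1: Cutting an LZ description.}
Fix an integer $B$ and let $m=\lfloor n/B\rfloor$. Cut $v^n$ into $B$ pieces of length $m$, ignoring the remainder. The $c=c(v^n)$ phrases, together with the empty string, form a tree. Listing the set of children of each node in depth-first order describes this tree in at most $\nu(c+1)=o(n)$ bits.

A piece consists of complete phrases and at most two fragments of phrases. Describe it by the whole tree, the number of complete phrases, their indices in the tree, and $O(\log n)$ bits for the fragments. These descriptions are prefix-free and can be decoded separately. Let $\ell(v^m)$ be the length of the shortest such description of $v^m$. For $v^n$ in the LZ ball, the lengths of the $B$ pieces add up to at most $c\log c+o(n)\le n\rho+o(n)$. For large $n$, the empirical law of the pieces therefore belongs to
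\[
\Pi=\{\pi:\E_\pi\ell(V^m)\le m\rho'\}.
\]
This set is compact and convex. By Kraft's inequality, its members have entropy at most $m\rho'$.

\medskip\noindent\textbf{Part (b), Step 2: A common metric.}
Consider the compact convex set of metrics for $P_m$ that are defined on its support and satisfy $h\ge1/2$. For $\pi\in\Pi$, the choice $h(x,y)=\frac12[1+p(x|y)/P_m(x)]$, with $h=1$ at impossible outputs, gives $\E\log h\ge mR-1$. The expectation is concave in $h$ and linear in $\pi$. By the minimax theorem, a single $h$ achieves this bound for all $\pi\in\Pi$.

Draw the $B$ pieces of each codeword independently from $P_m$, and use the product metric. For a fixed $v^n$ in the ball, its logarithm is a sum of $B$ independent terms in $[-1,m\log\alpha]$, with total mean at least $B(mR-1)$. By Chebyshev's inequality and \eqref{eq:threshold}, the error probability at rate $R-2\eps$ is at most $(\log\alpha)^2/(B\eps^2)+o(1)$. Let $B$ grow sufficiently slowly with $n$.
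\end{proof}

\subsection{Uncomputability}

\begin{theorem}[Uncomputability of the capacity for the LZ ball]
\label{thm:LZ}
There is an algorithm that receives a Turing machine and a positive integer $g$, and outputs finite alphabets, a function $f:\calX\times\calV\to\calY$, and positive integers $\rho,R_1$, with the following properties. If the machine halts, then $C_\LZ(f,\rho)\le R_1$. Otherwise, $C_\LZ(f,\rho)\ge R_1+g$.
\end{theorem}

\begin{proof}
\textbf{Step 1: Parameters.}
Take the rule system and $\delta$ from Lemma~\ref{lem:rules}, and $\kappa$ from Lemma~\ref{lem:sound}. Choose an integer $1/\eps\ge4$ with $\kappa\eps<\delta$. This determines $N$ and $k$. Put
\[
L=k+1,\qquad g_0=|\calW|+\lceil\log(4L)\rceil,\qquad b=L(g_0+g)+2,
\]
and choose $d$ and $\calD$ as in Section~\ref{sec:arrays}. Then \eqref{eq:params} holds. Finally, put
\begin{gather*}
r_s=6kd(L-s)\quad(1\le s\le L),\qquad\rho_0=kd+|\calW|\sum_{s=1}^kr_s,\qquad\rho=\rho_0+1,\\
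R_0=d+|\calW|(b+r_1),\qquad R_1=R_0+g_0.
\end{gather*}

\noindent\textbf{Step 2: The channel.}
A noise letter consists of a color and $2|\calW|$ legal slots, one primed and one double-primed for each label. Each slot also carries $k$ unconstrained \emph{registers}, of $r_1,\ldots,r_k$ bits. A noise block of length $m$ thus consists of a coloring, an array, and the registers.

An input letter consists of a \emph{selector} $s\in[L]$, two bits, and a sufficiently long binary \emph{payload}. The two bits say whether the current position belongs to $S$ and to $T$.

The output consists of the selector, the two bits, the color, a \emph{shown} string, and the first $\ell$ bits of the payload, to which a \emph{mask} is added modulo 2. The mask is padded with zeros to length $\ell$. These objects are defined as follows.
\begin{itemize}
\item If $s\le k$, the mask consists of the two current words of component $s$, and register $s$ of every slot. The current words of all other components are shown, as are all registers with index greater than $s$. The length is $\ell=R_0+d-b+|\calW|r_s$.
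\item If $s=L$, the mask consists of the bits that the checks ask at this position, and the shown string consists of the bits that they show. The length $\ell$ is $R_0-|\calW|b$ plus the number of asked bits.
\end{itemize}
By the choice of $R_0$, the mask never has more than $\ell$ bits. This defines $f$.

If the selectors and the sets $S,T$ are fixed, the information carried by the payloads of a block is at most
\begin{equation}
\label{eq:payload}
\E\sum_{i=1}^m\ell_i-H(\text{masks}\mid\text{shown strings, colors}),
\end{equation}
with equality for uniform payloads.

\medskip\noindent\textbf{Step 3: The machine does not halt.}
Let $P_m$ choose one uniform selector for the entire block, and all other input bits independently and uniformly. Let $H(V^m)\le m(\rho_0+2)$. Write $\Delta$ and $\Lambda$ for the quantities of Section~\ref{sec:arrays}, computed given the coloring $c^m$ and averaged over it. Lemmas~\ref{lem:rules} and~\ref{lem:sound} apply to each coloring, so
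\[
\Delta+\Lambda\ge(1+\eps)kbm.
\]
Let $G_s$ denote all registers with index $s$ in the block, and let $A=(A_1,\ldots,A_k)$. The entropy terms in \eqref{eq:payload} for $s=1,\ldots,k$ add up to
\begin{align*}
\sum_sH(A_s,G_s|A_{-s},G_{s+1}^k,c^m)
&\le\sum_s\bigl[H(A_s|A_{-s},c^m)+H(G_s|A,G_{s+1}^k,c^m)\bigr]\\
&=H(V^m|c^m)-\Delta.
\end{align*}
The corresponding lengths add up to $m[k(R_0-b)+\rho_0]$. For $s=L$, expression \eqref{eq:payload} equals $m(R_0-|\calW|b)+\Lambda$. Therefore
\begin{align*}
L\cdot I(X^m;Y^m)&\ge m\bigl[LR_0-kb-|\calW|b+\rho_0\bigr]-H(V^m)+\Delta+\Lambda\\
&\ge m\bigl[LR_0+(\eps k-|\calW|)b-2\bigr].
\end{align*}
Since $\eps k-|\calW|=N_0|\calW|\ge1$, Lemma~\ref{lem:block}(b) gives
\[
C_\LZ(f,\rho)\ge R_0+\frac{b-2}L=R_1+g.
\]

\noindent\textbf{Step 4: The machine halts.}
Take an assignment of size $m$ without violations, and use its coloring. Independently for each edge, draw a uniform legal slot and uniform registers, and place them at both ends of the edge. There are $|\calW|m$ edges, so $H(V^m)\le m\rho_0<m\rho$.

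We must bound \eqref{eq:payload} for arbitrary $S,T$ and arbitrary selectors $s_1,\ldots,s_m$, which need not be equal. Let $m_s$ be the number of positions with selector $s$. Call an edge \emph{mixed} if its two ends have different selectors, and let $\mu$ be the number of mixed edges. Registers and words are independent, so their contributions to the entropy in \eqref{eq:payload} add up.

\emph{Registers.} Consider an edge whose ends have selectors $s\le s'$. Register $s$ is masked and is shown at neither end. If $s<s'$, register $s'$ is shown. The edge thus contributes $r_s$ bits, where $r_L=0$. This is at least $\frac12(r_s+r_{s'})+3kd\cdot\mathbf1\{s\ne s'\}$. Summing over the edges, the registers contribute at least
\begin{equation}
\label{eq:reg}
|\calW|\sum_ir_{s_i}+3kd\mu.
\end{equation}

\emph{Words.} Condition also on the words of all mixed edges, which can only reduce the entropy. Positions with different selectors then become independent. For $s\le k$, at least $m_s-\mu$ edges have the label of component $s$ and have selector $s$ at both ends. By (D1), each of them contributes at least $d-b-1$ bits.

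For selector $L$, let $q$ be the total number of asked bits. At most $|\calW|m_L+\mu$ edges touch the positions with this selector. By (D1), the law of the words of an edge is at most $2^{b+1}$ times the ideal law. Lemma~\ref{lem:ideal} and the data-processing inequality for divergence show that the asked bits have entropy at least $q-(b+1)(|\calW|m_L+\mu)$ given the shown bits. Conditioning on the mixed edges costs at most $Nd\mu$ more. Since $kd+(b+1)+Nd\le3kd$, the words contribute at least
\begin{equation}
\label{eq:words}
(d-b-1)(m-m_L)+q-(b+1)|\calW|m_L-3kd\mu.
\end{equation}

The total length is
\[
\sum_i\ell_i=mR_0+(d-b)(m-m_L)+|\calW|\sum_ir_{s_i}+q-b|\calW|m_L.
\]
On subtracting \eqref{eq:reg} and \eqref{eq:words}, the terms in $\mu$ cancel, and \eqref{eq:payload} is at most $m(R_0+|\calW|)$. The selectors and the sets $S,T$ carry at most $m\log(4L)$ further bits. Hence $I(X^m;Y^m)\le mR_1$ for every input law, and Lemma~\ref{lem:block}(a) completes the proof.
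\end{proof}

\begin{corollary}
\label{cor:gap}
For no constant $g$ is there an algorithm that, given $f$ and a positive integer $\rho$, approximates $C_\LZ(f,\rho)$ to within $g$ bits. The difference $C_\LZ(f,\rho)-C_\KC(f,\rho)$ is non-negative, and is unbounded over the pairs $(f,\rho)$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:LZ}, applied with a gap larger than $2g$, such an algorithm would decide the halting problem. The difference is non-negative by the first part of Theorem~\ref{thm:K}. If it were bounded, evaluating $F(\rho)$ would approximate $C_\LZ$ to within a constant.
\end{proof}

\section{Discussion}
\label{sec:disc}

\subsection{Finite-Order Noise Sets and the Double Limit}

The direct theorems of~\cite{Merhav26} apply to the sets $\{\hat H_j(v^n)\le\rho\}$ and $\{\bar\rho_j(v^n)\le\rho\}$, where $\bar\rho_j$ is the average LZ complexity of the consecutive $j$-blocks of $v^n$. Let $C^{(j)}(f,\rho)$ be the operational capacity for either family. Lemma~\ref{lem:block} remains true with $\liminf_jC^{(j)}$ in place of $C_\LZ$.

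For part (a), take $j$ to be a large multiple of $m$, and use \eqref{eq:ZL} and the law of large numbers. For part (b), take pieces whose length is a multiple of $j$, and change only the descriptions in Step~1. For the first family, describe a piece by its $j$-block type and its index in the type class. By concavity of entropy, the total length is at most $n\rho+o(n)$. For the second family, encode each $j$-block by LZ78, whose redundancy per symbol is less than $\rho'-\rho$ for large $j$.

The proof of Theorem~\ref{thm:LZ} uses the noise set only through Lemma~\ref{lem:block}. Thus these two limits are also uncomputable, even to within a fixed number of bits.

\subsection{How Small Can the Channel Be?}

The alphabets in Theorem~\ref{thm:LZ} are very large and grow with the machine. We do not know whether $C_\LZ$ is computable for binary noise, or whether a single channel has an uncomputable LZ capacity at a rational $\rho$. It would also be interesting to locate the compressors that lie between our two cases. LZ77 with an unbounded window is a natural candidate. It can copy one long piece of the noise into another at negligible cost, so the cutting argument of Lemma~\ref{lem:block}(b) does not apply to it.

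\end{document}
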